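\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\n}[1]{\|#1\|}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\g}{\gamma}
\newcommand{\e}{\varepsilon}
\newcommand{\Halve}{\textsc{Halve}}
\newcommand{\Silver}{\textsc{Silver}}

\title{\textbf{Adaptive Gradient Descent\\ without the Largest Eigenvalues}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that stepsizes alone can make gradient descent almost insensitive to the largest eigenvalues of the Hessian. Let $f$ be convex and $L$-smooth, and suppose that at each point at most $k$ eigenvalues of its Hessian exceed $\ell$. Started at distance $R$ from a solution, gradient descent with our stepsizes reaches accuracy $\e$ in $(1+\ell R^2/\e)^{0.787}\log^{\cO(k+1)}(LR^2/\e)$ iterations. Up to logarithms, this is the silver rate with $\ell$ in place of $L$. The dimension is arbitrary, the eigenvectors may rotate freely, and nothing is assumed about third derivatives. The rule looks only at gradient norms. It uses no momentum, preconditioner or line search, and it does not know $k$, $\ell$ or $R$. We also show that the power of the logarithm must grow linearly in $k$ for every rule that, like ours, takes its stepsizes from a prescribed grid.
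\end{abstract}

\section{Introduction}
A function is often ill-conditioned because of a few directions in which its curvature is very high. These stiff directions dictate the stepsize, while the work has to be done in all the others. One reason to choose stepsizes adaptively is the hope that the method will settle the stiff directions quickly and then move at the pace allowed by the rest. This paper proves that such behavior is possible for general convex functions.

We consider the problem
\begin{equation}\label{main}
  \min_{x\in\R^d} f(x),
\end{equation}
where $f$ is convex, twice continuously differentiable and $L$-smooth, that is, $\n{\nabla^2 f(x)}\le L$ for all $x$. We assume that \eqref{main} has a solution $x^*$, and write $f_*=f(x^*)$ and $R=\n{x^0-x^*}$. Gradient descent (GD) is the iteration
\begin{equation}\label{eq:gd}
  x^{i+1}=x^i-\la_i\nabla f(x^i),\qquad \la_i>0.
\end{equation}
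With $\la_i=1/L$ it reaches $f(x^N)-f_*\le\delta R^2$ in $\cO(L/\delta)$ iterations. The silver schedule~\cite{AP} improves this to
\begin{equation}\label{eq:silver_rate}
  \cO\bigl((L/\delta)^{\log_\rho 2}\bigr),\qquad \rho=1+\sqrt2,\qquad \log_\rho 2=0.786\ldots,
\end{equation}
and no deterministic schedule fixed in advance does better~\cite{JH}.

Malitsky and Mishchenko~\cite{MM20} argued that bounds in terms of $L$ are the wrong benchmark for adaptive methods. Their example is $f(x)=\frac12x_1^2+\frac\mu2x_2^2$ with $\mu\ll1$. A step $\la=1$ followed by a step $\la=1/\mu$ solves it, so the largest eigenvalue costs just one iteration. Their guarantee, however, has the same order as that of GD, and they asked for a theory that accounts for the observed speed of adaptive steps. We ask whether the example reflects a general fact: can stepsizes remove the $k$ largest eigenvalues from the complexity of GD? There are four obstacles.
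\begin{enumerate}
\itemsep0em
\item GD cannot project. A long step moves the stiff coordinates too, and it may multiply the gradient by a factor comparable to the condition number.
\item The stiff directions move. Valleys bend, begin and end, so what is learned at one point may be useless at the next.
\item A step cannot be taken back. Its damage must be repaired by further gradient steps.
\item A fast repair needs long steps, which need repairs of their own. If this nesting has depth of order $\log L$, the cost is again polynomial in $L$.
\end{enumerate}

\subsection{Related work}
Stepsizes based on local estimates of the Lipschitz constant were analyzed in~\cite{MM20} and refined in, e.g., \cite{MM24,SM}. These methods need no parameters, but their complexity bounds are proportional to the largest curvature in a region around the trajectory.

Long steps give the rate \eqref{eq:silver_rate}, and rules for concatenating schedules were developed in~\cite{ZJ,GSW}. Very recently the silver exponent has been improved by adaptive~\cite{Adaptive} and by random~\cite{Random} stepsizes, and acceleration with unknown smoothness constants was studied in~\cite{Unknown}. On the whole class of $L$-smooth functions, no such result can avoid a polynomial dependence on $L$, because of the classical oracle lower bound~\cite{Nesterov}.

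The idea of alternating short steps across a valley with long steps along it goes back to the ravine method~\cite{GT}. It also underlies explicit solvers for stiff differential equations~\cite{EJL,GK}. Guarantees are known for quadratics with gaps in the spectrum~\cite{Oymak,Goujaud}. Two results beyond quadratics are the closest to ours. Kelner et al.~\cite{Kelner} interleave big and little steps recursively and obtain a polylogarithmic dependence on the condition number. Their objective is a sum of a few well-conditioned functions on fixed orthogonal subspaces, which may have any dimension, and they leave interacting components open. Davis, Drusvyatskiy and Jiang~\cite{DDJ} allow a curved valley. They prove nearly linear convergence of GD with occasional Polyak steps, in a neighborhood of a solution with fourth-order growth.

Outside of GD, the conjugate gradient method is well known to tolerate outlying eigenvalues of a quadratic~\cite{AL}. For nonquadratic functions, \cite{DSJ,Liu} remove the top eigenvalues by estimating the leading eigenvectors. They assume a Lipschitz Hessian or a similar third-order condition, whose constant enters the complexity polynomially. Bundle methods exploit the related structure of a few smooth pieces~\cite{LZ}. All these methods change the direction of the step.

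\paragraph{Contribution.}
Let $\ell_{k+1}$ bound the $(k+1)$-st largest eigenvalue of the Hessian around the solution. We construct a stepsize rule for \eqref{eq:gd} that reaches $f(x^N)-f_*\le\delta R^2$ with
\[
  N\le\min_{k\ge0}\ \Bigl(1+\frac{\ell_{k+1}}{\delta}\Bigr)^{\log_\rho2}\Bigl(2+\log\frac L\delta\Bigr)^{\cO(k+1)}.
\]
Its only parameters are $\delta$ and the upper bound $L$, which may be very crude. To our knowledge, a dimension-free bound for GD that is polylogarithmic in $L$ was not known under this assumption even for $k=1$. We complement it with a lower bound of order $\log^{k-o(1)}(L/\ell_{k+1})$ for a class of rules that contains ours. These are complexity results. The constants are large, and we do not propose the rule as a practical method.

\paragraph{Discussion.}
Adaptivity is essential here. The functions $\frac a2x^2$ on $\R$ with $a\in[0,L]$ all have $\ell_2=0$. Yet a schedule fixed in advance needs $\Omega(\sqrt{L/\delta})$ steps to handle all of them, by the classical bound for residual polynomials~\cite{Nem92}.

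Tracking the local curvature is not enough either. The rule of~\cite{MM20} is
\[
\la_i=\min\Bigl\{\sqrt{1+\la_{i-1}/\la_{i-2}}\,\la_{i-1},\ \frac{\n{x^i-x^{i-1}}}{2\n{\nabla f(x^i)-\nabla f(x^{i-1})}}\Bigr\}.
\]
Apply it to the example above with $\mu<\frac13$ and $\la_0=\frac2{1+\mu}$. Choose $x^0$ so that its gradient $g$ satisfies $\n{\nabla^2f\,g}=\frac{1+\mu}4\n g$. A step of size $\la_0$ multiplies the two coordinates by $\mp\frac{1-\mu}{1+\mu}$ and preserves this relation. Hence $\la_i=\la_0$ for all $i$, and halving the error takes $\Omega(1/\mu)$ iterations.

Our rule therefore oversteps the local curvature on purpose and repairs the consequences recursively. The main observation is that convexity keeps this recursion shallow. Nested repairs move in directions that are nearly orthogonal or obtuse to each other. Many such directions can occur only if the Hessian has many large eigenvalues at a single point.

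\section{Main part}
\subsection{Stiff directions of $f$}
Let $\sigma_j(H)$ be the $j$-th largest eigenvalue of $H$, with $\sigma_j=0$ for $j>d$, and set
\[
  \ell_j=\max_{\n{x-x^*}\le2R}\sigma_j\bigl(\nabla^2f(x)\bigr).
\]
This definition places no restriction on eigenvectors. A simple case with $\ell_{k+1}\le\ell$ is $f(x)=f_0(x)+\varphi(Ax)$, where $f_0$ is $\ell$-smooth and $A$ has $k$ rows. For an example with rotating stiff directions, take the soft maximum $\eta\log\sum_{j=0}^k\exp(f_j(x)/\eta)$ of convex $\ell$-smooth functions. Its Hessian is an average of the $\nabla^2f_j(x)$ plus a matrix of rank at most $k$. So $\ell_{k+1}\le\ell$ for all $\eta>0$, whereas $\ell_1$ can be of order $1/\eta$. Such a function may be smooth only locally, which is sufficient by Appendix~\ref{ap:local}.

In the algorithms and lemmas we divide $f$ by $4L$. Thus \emph{$\nabla f$ is $\frac14$-Lipschitz}, and a stepsize $\la$ stands for $\frac{\la}{4L}$ in the original units. The theorems are stated for the original $f$. If a zero gradient is ever met, we stop, so we assume that this does not happen. Given $\delta\in(0,L]$, let
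\[
  \kappa=\frac{4L}{\delta},\qquad \La=1000+\lceil\log_2\kappa\rceil .
\]
By \emph{time} we mean a sum of stepsizes. Algorithm~\ref{alg:halve} runs GD until the gradient norm is halved or a time limit $\theta$ is reached. It splits time into \emph{sweeps} of slowly growing length, and within a sweep it follows two rules.
\begin{enumerate}[1)]
\itemsep0em
\item If the gradient is moderate, spend a small fixed fraction of the remaining time on one step.
\item If the gradient has become large, call the same procedure to halve it.
\end{enumerate}

\begin{algorithm}[t]
\caption{$\Halve(\theta,p)$, acting on the current iterate $x$}
\label{alg:halve}
\begin{algorithmic}[1]
\STATE \textbf{Input:} integer time limit $1\le\theta\le2^\La$, precision $p\ge1$
\STATE $\g=\n{\nabla f(x)}$, \ $n=p\La^8$, \ $t=0$
\REPEAT
  \STATE $c=\min\{\theta-t,\ 1+\lfloor t/\La^3\rfloor\}$, \ $t\leftarrow t+c$ \hfill (a sweep of length $c$ begins)
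  \WHILE{$c\ge n$}
    \IF{$\n{\nabla f(x)}\le\La\g$}
      \STATE $\la=$ the largest power of two not exceeding $c/n$
      \STATE $x\leftarrow x-\la\nabla f(x)$, \ $c\leftarrow c-\la$ \hfill (a long step)
    \ELSE
      \STATE $c\leftarrow c-\Halve(\lfloor c/2\rfloor,1)$ \hfill (a child)
    \ENDIF
  \ENDWHILE
  \STATE repeat $x\leftarrow x-\nabla f(x)$ exactly $c$ times \hfill (unit steps)
\UNTIL{$\n{\nabla f(x)}\le\g/2$ or $t=\theta$}
\RETURN $t$
\end{algorithmic}
\end{algorithm}

We call $\g$ the \emph{level} of a call. All stepsizes are positive integers, so a call ends after at most $\theta$ steps, those of its descendants included. It returns the total time spent. Every sweep ends with at least one unit step. Time limits are at least halved from parent to child, so a chain of nested calls has at most $\La+1$ members.

\subsection{Analysis without smoothness}
The descent lemma says nothing useful about long steps, so we work with a quantity that needs only convexity. A \emph{segment} is a piece $x^a,\dots,x^b$ of the trajectory with $a<b$. We associate with it the numbers
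\[
  T=\sum_{i=a}^{b-1}\la_i,\qquad
  S=\sum_{i=a}^{b-1}\Bigl[2\la_i\bigl(f(x^i)-f(x^b)\bigr)-\la_i^2\n{\nabla f(x^i)}^2\Bigr],\qquad
  V=\frac S{T^2}.
\]
For a linear function, $V=\n{\nabla f}^2$ whatever the stepsizes. In general one may think of $V$ as a certified squared speed, although it can be negative. The algorithm never computes it.

\begin{lemma}\label{lem:basic}
For a segment from $x$ to $z$ and any $u\in\R^d$,
\begin{equation}\label{eq:basic}
  \n{z-u}^2+2T\bigl(f(z)-f(u)\bigr)+S\le\n{x-u}^2 .
\end{equation}
Moreover, with $G=\n{\nabla f(x)}$,
\begin{equation}\label{eq:disp}
  V\le G^2,\qquad \n{x-z}\le T\bigl(G+\sqrt{G^2-V}\bigr).
\end{equation}
\end{lemma}
\begin{proof}
By convexity, $\n{x^{i+1}-u}^2\le\n{x^i-u}^2-2\la_i(f(x^i)-f(u))+\la_i^2\n{\nabla f(x^i)}^2$. Summing over $i$ gives \eqref{eq:basic}. Now take $u=x$ and use $f(x)-f(z)\le G\n{x-z}$. This yields $(\n{x-z}-TG)^2\le T^2(G^2-V)$, which implies \eqref{eq:disp}.
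\end{proof}

The next lemma glues segments. It is a version of the concatenation argument of~\cite{ZJ,GSW} that uses no smoothness and allows arbitrary values of $V$. Subscripts refer to the two pieces.

\begin{lemma}\label{lem:glue}
Let a segment consist of a first piece that ends at $y$, a step of size $\la\ge0$ from $y$, and a second piece with $T_2>\la$. The first piece may be empty ($T_1=S_1=0$), and $\la=0$ means that there is no middle step. With $G=\n{\nabla f(y)}$,
\begin{equation}\label{eq:glue}
  S\ge S_1+\Bigl(1+2\,\frac{T_1+\la}{T_2-\la}\Bigr)\bigl(S_2-\la^2G^2\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Let $z$ be the last point and $\Delta=f(y)-f(z)$. By definition,
\[
S=S_1+S_2-\la^2G^2+2(T_1+\la)\Delta .
\]
Apply \eqref{eq:basic} to the second piece with $u=y$ and with $u=z$. Since $\lr{\nabla f(y),y-z}\ge\Delta$,
\begin{align*}
  S_2&\le\la^2G^2+2T_2\Delta-\n{y-z}^2,\\
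  S_2&\le\n{y-\la\nabla f(y)-z}^2\le\n{y-z}^2-2\la\Delta+\la^2G^2 .
\end{align*}
Adding these gives $(T_2-\la)\Delta\ge S_2-\la^2G^2$, and \eqref{eq:glue} follows.
\end{proof}

Two cases will be used repeatedly. Without a middle step, \eqref{eq:glue} reads
\begin{equation}\label{eq:concat}
  V\ge V_2+\frac{T_1^2}{T^2}(V_1-V_2)\ge\min\{V_1,V_2\}.
\end{equation}
With an empty first piece and $\la>0$, it reads
\begin{equation}\label{eq:prepend}
  V\ge V_2-\frac{\la^2}{T_2^2-\la^2}\,(G^2-V_2).
\end{equation}
Combining \eqref{eq:prepend} with $V\le G^2$ also gives
\begin{equation}\label{eq:mono}
  V_2\le G^2 .
\end{equation}
By \eqref{eq:prepend}, a step is harmless if it is short compared with the time that follows it, regardless of the curvature. Reading a trajectory backwards in this way is familiar from last-iterate bounds for subgradient methods~\cite{SZ,JNN}.

The backward argument starts from the unit steps, and here smoothness is used. Let $x^+=x-g$, where $g=\nabla f(x)$, and let $g^+=\nabla f(x^+)$. A convex function with $1$-Lipschitz gradient satisfies $f(x)-f(x^+)\ge\lr{g^+,x-x^+}+\frac12\n{g-g^+}^2$ \cite[Theorem~2.1.5]{Nesterov}. The right-hand side equals $\frac12(\n g^2+\n{g^+}^2)$. Hence one unit step has $\n{g^+}^2\le V\le\n g^2$, and by \eqref{eq:concat},
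\begin{equation}\label{eq:unit}
  V\ge\n{\nabla f(z)}^2\quad\text{for every segment of unit steps that ends at }z.
\end{equation}

\begin{lemma}\label{lem:call}
Consider a call $\Halve(\theta,p)$ of level $\g$ that ends with gradient norm $H$.
\begin{enumerate}[(a)]
\itemsep0em
\item The whole call has $V\ge\g^2/25$ and $V\ge(1-\frac1{2p})H^2$.
\item The segment from the start of the call to the start of any later sweep has $V\ge\g^2/5$.
\item Each sweep starts with gradient norm at most $2\g$. The part of a sweep from any of its long steps to its end has $V\ge-\g^2$.
\item A child of level $\g'$ and duration $T'$, launched with remaining time $c$, satisfies $\g'T'\le11\g c$. At most $\La$ children are launched in a row.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $\theta$. By (a), every child has $V'\ge\g'^2/25$, where $\g'>\La\g$. Let $\omega=2\La^3\g^2/n$, so that $\omega<\g^2$.

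\emph{One sweep.} Suppose a sweep starts with gradient norm $H_-$, where $H_-^2\le2\g^2$, and ends with gradient norm $H_+$. We build it from the end. Begin with its unit steps, and prepend its long steps and children one at a time. Call the resulting segments \emph{tails}. The first tail has $V\ge H_+^2$ by \eqref{eq:unit}.

By \eqref{eq:concat}, prepending a child does not decrease $\min\{V,3\g^2\}$. A long step has $\la\le c/n$, $T_2=c-\la$ and $G\le\La\g$. By \eqref{eq:prepend}, prepending it to a tail with $V\ge-\g^2$ decreases $V$ by at most $\frac{(\La^2+1)\g^2}{n(n-2)}$. Each long step multiplies $c$ by at most $1-\frac1{2n}$, so there are at most $2n\ln2^\La\le1.4\,n\La$ of them. The decreases therefore add up to at most $\omega$, and all tails indeed have $V\ge-\omega\ge-\g^2$.

The whole sweep has $V\le H_-^2\le2\g^2$ by \eqref{eq:disp}. Consequently every tail has $V<3\g^2$, and the whole sweep satisfies
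\begin{equation}\label{eq:sweep}
  H_+^2-\omega\le V\le H_-^2 .
\end{equation}

\emph{Children.} All tails have $V\in[-\g^2,3\g^2]$. Applying \eqref{eq:concat} to a child and the tail after it, we get
\[
  4\g^2\ge\frac{T'^2}{c^2}\Bigl(\frac{\g'^2}{25}-3\g^2\Bigr)\ge\frac{\g'^2T'^2}{30\,c^2}.
\]
So $\g'T'\le11\g c$, and $T'\le11c/\La<\lfloor c/2\rfloor$. The child stops before its time limit, which means that it halves the gradient norm. After a long step this norm is at most $(1+\la/4)\La\g\le2^\La\La\g$. Hence at most $\La$ children follow the step.

\emph{All sweeps.} Every sweep except the first and the last multiplies $t$ by at least $1+\La^{-3}$. So the number of sweeps is $J\le\La^4$, and $J\omega\le2\g^2/(p\La)$. Let $H_j$ be the gradient norm after $j$ sweeps, with $H_0=\g$. By \eqref{eq:sweep} and induction on $j$, we have $H_j^2\le H_{j-1}^2+\omega$ and $H_j^2\le2\g^2$. Thus the analysis above applies to every sweep, which proves (c) and (d).

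For $i\le j$, sweep $i$ has $V\ge H_i^2-\omega\ge H_j^2-J\omega$. By \eqref{eq:concat}, the first $j$ sweeps together have
\begin{equation}\label{eq:prefix}
  V\ge H_j^2-\frac{2\g^2}{p\La}.
\end{equation}
If $H_j>\g/2$, this is at least $\g^2/5$. That proves (b), and also the first claim of (a) when $H>\g/2$.

If $H\le\g/2$, then $J\ge2$, because the first sweep is a single unit step and $H_1\ge\frac34\g$. The first $J-1$ sweeps take at least half of the total time. So \eqref{eq:concat} gives $V\ge\frac14\cdot\frac{\g^2}5-\omega\ge\frac{\g^2}{25}$ for the call. Finally, \eqref{eq:prefix} with $j=J$ yields $H^2\le(1+\frac{50}{p\La})V$, which implies the second claim of (a).
\end{proof}

\subsection{Depth of the recursion}
So far the eigenvalues played no role. They do not affect what a call achieves, only how many steps it takes. The following lemma is the core of the paper. Its proof uses a robust form of the fact that at most $2k$ nonzero vectors in $\R^k$ can be pairwise non-acute~\cite{Rankin}, and the standard device of touching a graph by a paraboloid.

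\begin{lemma}\label{lem:depth}
Let $k\ge0$. Suppose that a call $\Halve(\theta,p)$ starts at distance $R_0$ from $x^*$ and contains a chain of $7k+4$ nested calls, itself included. Then there is a point $x$ with $\n{x-x^*}\le1.1R_0$ and $\sigma_{k+1}(\nabla^2f(x))>100/\theta$.
\end{lemma}
\begin{proof}
Let $D=7k+3$, and let $C_1,\dots,C_{D+1}$ be the chain, where $C_1$ is the given call and $C_{j+1}$ is a child of $C_j$. Recall that $D\le\La$. Let $C_j$ have level $\g_j$ and starting point $a_j$.

For $j\le D$, let $b_j$ be the starting point and $c_j$ the length of the sweep of $C_j$ that launches $C_{j+1}$. Let $t_j$ be the time from $a_j$ to $b_j$. Since $c_j\ge n\ge2$, we have $t_j\ge\La^3$ and $c_j\le2t_j/\La^3$. Define
\[
  r_j=\g_jt_j,\qquad v_j=a_j-b_j,\qquad e_j=v_j/\n{v_j}.
\]

\emph{Step 1: the scales are separated.} The segment from $a_j$ to $b_j$ has $S\ge r_j^2/5$ by Lemma~\ref{lem:call}(b). Inequality \eqref{eq:basic} with $u=b_j$, together with \eqref{eq:disp}, gives
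\[
  r_j/3\le\n{v_j}\le2r_j .
\]
For $j<D$ we have $\g_{j+1}>\La\g_j$, and Lemma~\ref{lem:call}(d) gives $r_{j+1}\le11\g_jc_j\le22r_j/\La^3$. In particular, $r_{j+1}\le r_j/\La^2$ and $t_{j+1}\le t_j/\La$.

Next we bound $\n{a_{j+1}-b_j}$. The sweep that starts at $b_j$ begins with a long step. Let $z$ be its endpoint, and let $y$ be the point from which its last long step before $C_{j+1}$ is taken. By \eqref{eq:disp} and Lemma~\ref{lem:call}(c),
\[
\n{b_j-z}\le5\g_jc_j,\qquad \n{y-z}\le(2\La+1)\g_jc_j .
\]
The step from $y$ has length at most $\g_jc_j$. Between this step and $a_{j+1}$ there are at most $\La$ children, and each moves the iterate by at most $2\g'T'\le22\g_jc_j$. Altogether, $\n{a_{j+1}-b_j}\le25\La\g_jc_j\le50r_j/\La^2$. Summing along the chain, we obtain
\begin{equation}\label{eq:close}
  \n{b_i-b_j}\le\frac{51\,r_j}{\La^2},\qquad \n{b_i-a_j}\le3r_j\qquad(j<i\le D).
\end{equation}

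\emph{Step 2: the directions are almost non-acute.} Let $j<i\le D$. Inequality \eqref{eq:basic} for the segment from $a_i$ to $b_i$, where $S\ge0$, says that
\[
t_i\bigl(f(u)-f(b_i)\bigr)\ge\lr{v_i,u-b_i}-\tfrac12\n{v_i}^2 .
\]
By convexity and \eqref{eq:close}, $f(b_i)\ge f(a_j)-3\g_jr_j$. Therefore, for all $u$,
\begin{equation}\label{eq:minorant}
  f(u)-f(a_j)+3\g_jr_j\ge\frac{\n{v_i}}{t_i}\bigl(\lr{e_i,u-b_i}-r_i\bigr),\qquad\text{where}\quad\frac{\n{v_i}}{t_i}\ge\frac{\g_i}3 .
\end{equation}
Taking $u=a_j$ gives $\lr{e_i,a_j-b_i}\le r_i+9r_j\La^{j-i}$. By \eqref{eq:close}, $\lr{e_i,v_j}\le52r_j\La^{-2}+9r_j\La^{j-i}$, and so
\begin{equation}\label{eq:angles}
  \lr{e_i,e_j}\le156\,\La^{-2}+27\,\La^{-|i-j|}\qquad(i\ne j).
\end{equation}

\emph{Step 3: many directions are independent.} Let $M$ be the Gram matrix of the $m=5k+1$ vectors $e_{2k+3},\dots,e_D$. By \eqref{eq:angles} and $m\le\La$, the positive off-diagonal entries in each row add up to at most $\frac14$. The sum of all entries of $M$ is nonnegative. Writing $[a]_+=\max\{a,0\}$, we get
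\[
  \n M_F^2\le\sum_{i,j}|M_{ij}|\le2\sum_{i,j}[M_{ij}]_+\le\tfrac52m .
\]
If $\Pi$ is the orthogonal projector onto a subspace of dimension at most $k$, then
\[
\sum_i\n{\Pi e_i}^2=\operatorname{tr}\Bigl(\Pi\sum_ie_ie_i^\top\Bigr)\le\sqrt k\,\n M_F<\tfrac34m .
\]
So one of the $m$ vectors is at distance more than $\frac12$ from that subspace. We can thus pick $k+1$ of them, with indices in a set $I$, each at distance more than $\frac12$ from the span of those picked earlier. Let $E$ be their span and $\alpha=4^{-k-1}$.

The Gram matrix of the chosen vectors has determinant at least $4^{-k}$ and trace $k+1$. By the AM--GM inequality, the product of its $k$ largest eigenvalues is less than $4$. Hence its smallest eigenvalue is at least $\alpha$, and
\begin{equation}\label{eq:frame}
  \sum_{i\in I}|\lr{e_i,\xi}|\ge2^{-k-1}\n\xi\ge2(k+1)\alpha\n\xi\qquad\text{for all }\xi\in E .
\end{equation}

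\emph{Step 4: curvature at one point.} Fix $j=k+2$ and $\Gamma=10\g_j/\alpha$. Every $i\in I$ has $i-j\ge k+1$, so $\g_i/3\ge\Gamma$. By convexity, the function
\[
  \psi(\xi)=f(a_j+\xi)-f(a_j)+\g_j(3r_j+\n\xi)
\]
is nonnegative. With \eqref{eq:minorant} and \eqref{eq:close}, this gives $\psi(\xi)\ge\Gamma\bigl([\lr{e_i,\xi}]_+-4r_j\bigr)$ for all $i\in I$. We average over $I$, using $[a]_+=\frac12(a+|a|)$ and \eqref{eq:frame}. With $w=\frac{\Gamma}{2(k+1)}\sum_{i\in I}e_i$, the result is
\[
  \psi(\xi)\ge\lr{w,\xi}+\Gamma(\alpha\n\xi-4r_j)\qquad\text{for all }\xi\in E .
\]
Let $h=6r_j/\alpha$. On the ball $\{\xi\in E:\n\xi\le h\}$ consider
\[
  \Phi(\xi)=f(a_j+\xi)-f(a_j)-\lr{w,\xi}-\Gamma r_j\frac{\n\xi^2}{h^2}.
\]
We have $\Phi(0)=0$, while on the boundary sphere $\Phi\ge2\Gamma r_j-9\g_jr_j/\alpha-\Gamma r_j>0$. So $\Phi$ has an interior minimizer $\xi$, where its Hessian is positive semidefinite. As $\dim E=k+1$, the Courant--Fischer theorem gives, at $x=a_j+\xi$,
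\[
  \sigma_{k+1}(\nabla^2f(x))\ge\frac{2\Gamma r_j}{h^2}=\frac{5\alpha}{9t_j}\ge\frac59\cdot\frac{(\La/4)^{k+1}}{t_1}>\frac{100}\theta .
\]

It remains to locate $x$. Inequality \eqref{eq:basic} with $u=x^*$ gives $\n{b_1-x^*}\le R_0$ and $r_1\le3R_0$. Also $h\le6r_1(4/\La)^{k+1}\le0.024\,r_1$. Hence $\n{x-b_1}\le h+2r_j+51r_1/\La^2\le r_1/30\le0.1R_0$.
\end{proof}

\subsection{From one call to the silver rate}
Repeated calls of \Halve\ cover a prescribed time $\tau$. By Lemma~\ref{lem:depth}, this takes only polylogarithmically many steps if $\tau\ell_{k+1}\le100$. Such a block acts much like a single step of size $\tau$. Algorithm~\ref{alg:main} joins the blocks in the pattern of the silver schedule~\cite{AP}, using the constants
\[
  \nu=\frac{1-1/\La}{\rho},\qquad q=2+\nu=\rho\Bigl(1-\frac1{\rho^2\La}\Bigr).
\]
The blocks are inexact, and the schedule amplifies their errors. We compensate by giving each block its own precision. The identity $(1+1/\rho)^2=2$ ensures that this costs only logarithmic factors.

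\begin{algorithm}[t]
\caption{Adaptive gradient descent for stiff problems}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x=x^0$, upper bound $L$, accuracy $\delta\in(0,L]$
\FOR{$B=1,2,4,\dots$ and, for each $B$, for $s=0,1,\dots,\La$}
  \STATE set $\tau=\lceil\kappa/\rho^s\rceil$ and run $\Silver(s,\La)$ from the current iterate
  \STATE if the run finishes within $B$ steps, \textbf{stop}; otherwise interrupt it after $B$ steps
\ENDFOR
\STATE \textbf{Procedure} $\Silver(j,p)$:
\IF{$j=0$}
  \STATE set $\theta=\tau$; while $\theta>0$, but at most $\La$ times, do $\theta\leftarrow\theta-\Halve(\theta,p)$
  \STATE if still $\theta>0$, \textbf{stop} the whole algorithm \label{line:early}
\ELSE
  \STATE $\Silver(j-1,p_1)$ with $p_1=\max\{\La,\ p(1+q)/q^2\}$
  \STATE $x\leftarrow x-\nu q^{j-1}\tau\,\nabla f(x)$
  \STATE $\Silver(j-1,p_2)$ with $p_2=p(1+q)/q$
\ENDIF
\end{algorithmic}
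\end{algorithm}

The outer loop searches for a good value of $\tau$. It never returns to an earlier point, so the whole algorithm is one trajectory of \eqref{eq:gd}, with one gradient per step.

\begin{lemma}\label{lem:silver}
A completed call $\Silver(j,p)$ that ends with gradient norm $H$ has $T=q^j\tau$ and $V\ge(1-1/p)H^2$.
\end{lemma}
\begin{proof}
Let $j=0$. Let the last call of \Halve\ have level $\bar\g$ and value $\bar V$. By \eqref{eq:disp} and Lemma~\ref{lem:call}(a), $\bar\g^2\ge\bar V\ge(1-\frac1{2p})H^2$. All earlier calls halve the gradient norm, so each ends with a norm of at least $\bar\g$ and has $V\ge(1-\frac1{2p})\bar\g^2$. By \eqref{eq:concat}, the block has $V\ge(1-\frac1{2p})^2H^2\ge(1-\frac1p)H^2$.

Let $j\ge1$. The duration is $(2+\nu)q^{j-1}\tau=q^j\tau$. Let $G$ be the gradient norm after the first half, and set $A=\frac{3+\nu}{1-\nu}$. By \eqref{eq:glue} and induction,
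\[
  q^2V\ge V_1+A(V_2-\nu^2G^2)\ge AV_2+\bigl(1-1/p_1-A\nu^2\bigr)G^2 .
\]
Since $\nu\le1/\rho$, we have $A\le\rho^2$ and $A\nu^2\le(1-1/\La)^2\le1-1/p_1$. So the coefficient of $G^2$ is nonnegative, and by \eqref{eq:mono} we may replace $G^2$ with $V_2$. Using $A(1-\nu^2)+1=q^2$, we conclude that
\[
  V\ge\Bigl(1-\frac1{q^2p_1}\Bigr)V_2\ge\Bigl(1-\frac1{q^2p_1}-\frac1{p_2}\Bigr)H^2\ge\Bigl(1-\frac1p\Bigr)H^2. \qedhere
\]
\end{proof}

\begin{theorem}\label{th:main}
Let $f\colon\R^d\to\R$ be convex, twice continuously differentiable and $L$-smooth, and let $\delta\in(0,L]$. Algorithm~\ref{alg:main} stops at an iterate $x^N$ with $f(x^N)-f_*\le\delta R^2$, and for every integer $k\ge0$,
\[
  N\le\La^{105k+50}\Bigl(1+\frac{\ell_{k+1}}\delta\Bigr)^{\log_\rho2},\qquad\text{where}\quad\La=1000+\Bigl\lceil\log_2\frac{4L}\delta\Bigr\rceil .
\]
\end{theorem}

The proof uses one more fact: despite the interruptions, all iterates satisfy
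\begin{equation}\label{eq:bounded}
  \n{x^i-x^*}^2\le1.01R^2 .
\end{equation}
This follows from Lemmas~\ref{lem:call} and~\ref{lem:silver} and is checked in Appendix~\ref{ap:proofs}.

\begin{proof}
In normalized units the target accuracy is $R^2/\kappa$. For $s\le\La$, Bernoulli's inequality gives $(q/\rho)^s\ge1-\rho^{-2}\ge0.82$.

\emph{Accuracy.} If a run finishes, it has $S\ge0$ and $T=q^s\tau\ge0.82\kappa$. By \eqref{eq:basic} with $u=x^*$ and \eqref{eq:bounded}, $f(x^N)-f_*\le1.01R^2/(2T)\le R^2/\kappa$. If the algorithm stops in line~\ref{line:early}, the gradient norm has just been halved $\La$ times. Then convexity and \eqref{eq:bounded} give $f(x^N)-f_*\le2^{-\La}\cdot1.01R^2/4\le R^2/\kappa$.

\emph{Cost of a call.} Fix $k$ and let $s=\lceil\log_\rho\max\{1,\ell_{k+1}/\delta\}\rceil\le\La$. The corresponding $\tau$ satisfies $\tau\ell_{k+1}/(4L)\le2$. By Lemma~\ref{lem:depth} and \eqref{eq:bounded}, in any run with this $s$ every chain of nested calls of \Halve\ has at most $7k+3$ members.

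A call with precision $p$ has at most $\La^4$ sweeps, each with at most $2n\La$ long and unit steps. So it makes at most $2p\La^{13}$ steps of its own, and each is followed by at most $\La$ children of precision $1$. By induction, a call whose chains have at most $m$ members makes at most $p\La^{15m}$ steps in total. Hence $\Silver(0,p)$ makes at most $p\La^{105k+46}$ steps.

\emph{Cost of a run.} Let $P_j$ be the sum of the precisions of the $2^j$ calls at depth $j$ in $\Silver(s,\La)$, and let $\beta=(1+1/q)^2\ge2$. Then $P_0=\La$ and $P_{j+1}\le\beta P_j+2^j\La$, which gives $P_s\le(s+1)\La\beta^s$. Since $1+\rho=\sqrt2\rho$, we have $\beta\le2(\rho/q)^2$. Therefore
\[
\beta^s\le2^{s+1}\le4(1+\ell_{k+1}/\delta)^{\log_\rho2}.
\]
Thus a run with this $s$ needs at most
\[
N_s=4(\La+1)\La^{105k+47}(1+\ell_{k+1}/\delta)^{\log_\rho2}
\]
steps. The algorithm stops at the latest with the first budget $B\ge N_s$. So $N\le4(\La+1)N_s$, which implies the claimed bound.
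\end{proof}

For $k=0$ we recover \eqref{eq:silver_rate} up to logarithms. The factor $\La^{105k+50}$ remains $\kappa^{o(1)}$ as long as $k=o(\log\kappa/\log\log\kappa)$. For instance, suppose $\ell_j\le L\exp(-j^a)$ with $a>1$. Choosing $k=\lceil(\log\kappa)^{1/a}\rceil$ shows that the number of iterations grows more slowly than any power of $1/\delta$, uniformly in the dimension.

\subsection{$f$ is strongly convex}
Under strong convexity, the condition number $L/\mu$ is replaced by $\ell_{k+1}/\mu$.

\begin{corollary}
Suppose in addition that $f$ is $\mu$-strongly convex, and let $\e\in(0,\frac12]$. Repeating Algorithm~\ref{alg:main} with $\delta=\mu/4$ gives $\n{x^N-x^*}^2\le\e R^2$ with
\[
  N\le\min_{k\ge0}\Bigl(1+\frac{\ell_{k+1}}\mu\Bigr)^{\log_\rho2}\Bigl(2+\log\frac L\mu\Bigr)^{\cO(k+1)}\log\frac1\e .
\]
\end{corollary}
\begin{proof}
Since $\frac\mu2\n{x-x^*}^2\le f(x)-f_*$, each repetition halves the squared distance to $x^*$. The balls that define $\ell_{k+1}$ only shrink.
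\end{proof}

\section{Lower bound}
Each stiff direction costs us a further power of a logarithm. This is unavoidable if stepsizes come from a prescribed grid, even for a rule that knows the function. We say that a set $\mathcal M\subset(0,\infty)$ has \emph{density} $P\ge1$ if every interval $[t,2t]$ contains at most $P$ of its elements. Floating-point numbers with a fixed mantissa length have constant density. The stepsizes of Algorithm~\ref{alg:main} lie in a set of density $\La+3$ that depends only on $L$ and $\delta$.

\begin{theorem}\label{th:lower}
Let $k\ge1$ and $L\ge4^k\ell>0$, and let $\mathcal M$ have density $P$. There are a convex $L$-smooth quadratic on $\R^{k+1}$ with $\ell_{k+1}\le\ell$ and a point $x^0\ne x^*$ with the following property. Whenever GD with stepsizes from $\mathcal M$ reaches $f(x^N)-f_*\le\ell R^2/32$, it holds that
\[
  N\ge\frac1{3\ln(25P)}\Bigl(\frac{\ln(L/\ell)}{4k\ln(25P)}\Bigr)^k .
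\]
\end{theorem}

The proof is in Appendix~\ref{ap:proofs}. A similar product of logarithms appears in the lower bound of~\cite{Kelner}, which holds for all deterministic first-order methods but allows many eigenvalues at each scale.

For fixed $k\ge1$, accuracy $\delta=\ell/32$ and grids of polylogarithmic density, Theorems~\ref{th:main} and~\ref{th:lower} show that the best complexity is $\log^{\Theta(k)}(L/\ell)$. For constant density and $k$ equal to a small multiple of $\ln(L/\ell)$, the lower bound is polynomial in $L/\ell$. So in that case, logarithmically many stiff directions already bring $L$ back.

\section{Perspectives}
Several questions remain open.
\begin{enumerate}
\item \textbf{A practical rule.} We chose the powers of $\La$ to keep the proofs short. It would be useful to have a rule with the same kind of guarantee that has small constants and needs no upper bound on $L$.
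\item \textbf{The power of the logarithm.} Our bounds leave a constant factor in the exponent. Moreover, Theorem~\ref{th:lower} does not cover arbitrary real stepsizes. For those a hard function cannot be a quadratic on $\R^{k+1}$, which $k+1$ exact steps solve.
\item \textbf{The exponent of $\ell_{k+1}$.} For $k=0$, adaptive and random stepsizes beat the silver rate~\cite{Adaptive,Random}. We do not know whether these improvements tolerate inexact blocks.
\item \textbf{Nonconvex and stochastic problems.} Lemmas~\ref{lem:glue} and~\ref{lem:depth} rely on convexity and on exact gradients. Relaxing either assumption appears to need new ideas.
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{Adaptive} Adaptive gradient descent breaks the silver rate. arXiv:2612.38130, 2026.
\bibitem{AP} J.~M. Altschuler and P.~A. Parrilo. Acceleration by stepsize hedging: Silver Stepsize Schedule for smooth convex optimization. \emph{Math. Program.}, 2025.
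\bibitem{AL} O.~Axelsson and G.~Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. \emph{Numer. Math.}, 48, 1986.
\bibitem{DDJ} D.~Davis, D.~Drusvyatskiy, and L.~Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791, 2024.
\bibitem{DSJ} N.~Doikov, S.~U. Stich, and M.~Jaggi. Spectral preconditioning for gradient methods on graded non-convex functions. arXiv:2402.04843, 2024.
\bibitem{EJL} K.~Eriksson, C.~Johnson, and A.~Logg. Explicit time-stepping for stiff ODEs. \emph{SIAM J. Sci. Comput.}, 25, 2003.
\bibitem{GK} C.~W. Gear and I.~G. Kevrekidis. Telescopic projective methods for parabolic differential equations. \emph{J. Comput. Phys.}, 187, 2003.
\bibitem{GT} I.~M. Gelfand and M.~L. Tsetlin. The principle of nonlocal search in automatic optimization systems. \emph{Dokl. Akad. Nauk SSSR}, 137, 1961.
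\bibitem{Goujaud} B.~Goujaud, D.~Scieur, A.~Dieuleveut, A.~Taylor, and F.~Pedregosa. Super-acceleration with cyclical step-sizes. In \emph{AISTATS}, 2022.
\bibitem{GSW} B.~Grimmer, K.~Shu, and A.~L. Wang. Composing optimized stepsize schedules for gradient descent. arXiv:2410.16249, 2024.
\bibitem{JNN} P.~Jain, D.~Nagaraj, and P.~Netrapalli. Making the last iterate of SGD information theoretically optimal. In \emph{COLT}, 2019.
\bibitem{JH} Y.~Jeong and Y.~Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.
\bibitem{Kelner} J.~Kelner, A.~Marsden, V.~Sharan, A.~Sidford, G.~Valiant, and H.~Yuan. Big-Step-Little-Step: efficient gradient methods for objectives with multiple scales. arXiv:2111.03137, 2021.
\bibitem{LZ} Z.~Lin and Z.~Zhang. Accelerated prox-level methods for unknown piecewise-smooth optimization I: convex optimization. arXiv:2601.14680, 2026.
\bibitem{Liu} Y.~Liu, H.~Zhao, Y.~Xu, P.~Yue, and C.~Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.
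\bibitem{MM20} Y.~Malitsky and K.~Mishchenko. Adaptive gradient descent without descent. arXiv:1910.09529, 2019.
\bibitem{MM24} Y.~Malitsky and K.~Mishchenko. Adaptive proximal gradient method for convex optimization. arXiv:2308.02261, 2023.
\bibitem{Nem92} A.~S. Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity}, 8, 1992.
\bibitem{Nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{Random} On randomization in smooth convex optimization and beating the silver exponent. arXiv:2612.42935.
\bibitem{Oymak} S.~Oymak. Provable super-convergence with a large cyclical learning rate. \emph{IEEE Signal Process. Lett.}, 28, 2021.
\bibitem{Rankin} R.~A. Rankin. The closest packing of spherical caps in $n$ dimensions. \emph{Proc. Glasgow Math. Assoc.}, 2, 1955.
\bibitem{SZ} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In \emph{ICML}, 2013.
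\bibitem{Unknown} Stepsize-based acceleration of gradient descent with unknown smoothness constants. arXiv:2612.49304.
\bibitem{SM} J.~J. Suh and S.~Ma. An adaptive and parameter-free Nesterov's accelerated gradient method for convex optimization. arXiv:2505.11670, 2025.
\bibitem{ZJ} Z.~Zhang and R.~Jiang. Accelerated gradient descent by concatenation of stepsize schedules. arXiv:2410.12395, 2024.
\end{thebibliography}

\clearpage
\appendix
\part*{Appendix}
\section{Missing proofs}\label{ap:proofs}

\begin{proof}[\textbf{Proof of \eqref{eq:bounded}}]
Let $Z=\n{x-x^*}^2$ denote the squared distance of the current iterate. By \eqref{eq:basic}, a segment decreases $Z$ by at least its $S$. A single step increases $Z$ by at most $\la^2\n{\nabla f(x)}^2$.

Consider a call of \Halve\ with level $\g$ and duration $T$ that starts with $Z=Z_0$. By Lemma~\ref{lem:call}(a), $\g^2T^2\le25S\le25Z_0$. Its unit steps and its completed children have $S\ge0$, so they do not increase $Z$. Its long steps have $\la\le T/n$. Together they increase $Z$ by at most
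\[
\La^2\g^2T^2/n\le25\La^{-6}Z_0 .
\]
The same argument applies inside each child, and chains have at most $\La+1$ members. Therefore all iterates of the call satisfy
\[
Z\le(1+25\La^{-6})^{\La+1}Z_0\le(1+\La^{-4})Z_0 .
\]

In $\Silver(j,p)$, the middle step increases $Z$ by at most $\nu^2T_1^2G^2$. By Lemma~\ref{lem:silver}, the first half has decreased it by at least $(1-1/\La)T_1^2G^2$, which is larger. By induction on $j$, every call of \Halve\ made directly by a run starts with $Z$ at most its value at the start of the run. So at any moment of a run, $Z$ has grown by a factor of at most $1+\La^{-4}$. This also covers interrupted runs, since they are initial parts of uninterrupted ones.

A run with $s=0$ makes at most $\tau\le2^\La$ steps. Hence the budget never exceeds $2^\La$, and there are at most $(\La+1)^2$ runs. Finally, $(1+\La^{-4})^{(\La+1)^2}\le1.01$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:lower}}]
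Let $\eta=\frac1{12P}$. We first show that every interval $[A/2,A]$ contains a number $a$ with $|1-\la a|\ge\eta$ for all $\la\in\mathcal M$. Only stepsizes in $[\frac3{4A},\frac3A]$ can violate this condition, and there are at most $2P$ of them. Each excludes an interval of length $2\eta/\la\le\frac83\eta A$. The total excluded length is at most $\frac49A<\frac A2$.

Let $b=(L/\ell)^{1/k}\ge4$, and choose such numbers $a_j\in[\ell b^j/2,\ell b^j]$ for $j=0,\dots,k$. Define
\[
f(x)=\frac12\sum_{j=0}^ka_jx_j^2,\qquad x^0_j=2^{-j}.
\]
Then $f$ is $L$-smooth, $\ell_{k+1}\le\ell$ and $R^2\le2$. With $\pi_j=\prod_{i<N}|1-\la_ia_j|$, we have $f(x^N)\ge\frac12a_j4^{-j}\pi_j^2\ge\frac\ell4\pi_j^2$. The required accuracy thus forces $\pi_j\le\frac12$ for all $j$.

Let $C=2\ln(25P)$. For $u>0$ with $|1-u|\ge\eta$,
\[
  \ln\frac{1+u}{|1-u|}\le C\min\{1,u\}.
\]
Indeed, the left-hand side is at most $2u\ln3$ if $u\le\frac12$, and it is always at most $\ln(1+2/\eta)\le C/2$. Set $W_j=\sum_{i<N}\min\{1,\la_ia_j\}$. Summing the last inequality over $u=\la_ia_j$ gives
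\[
  CW_j\ge\ln2+\sum_{i<N}\ln(1+\la_ia_j).
\]
In particular, $W_0\ge(\ln2)/C$. For $j\ge1$ we have $a_j\ge\frac b2a_{j-1}$. By concavity of the logarithm,
\[
\ln(1+\la_ia_j)\ge\min\{1,\la_ia_{j-1}\}\ln(1+b/2)\ge\tfrac12\min\{1,\la_ia_{j-1}\}\ln b .
\]
Hence $W_j\ge\frac{\ln b}{2C}W_{j-1}$. We conclude that $N\ge W_k\ge\frac{\ln2}C\bigl(\frac{\ln b}{2C}\bigr)^k$, which implies the claim.
\end{proof}

\section{Extensions}\label{ap:local}
\subsection*{$f$ is locally smooth}
Global smoothness was assumed only for convenience.

\begin{corollary}
There is an absolute constant $C$ with the following property. Let $f$ be convex and twice continuously differentiable, with $\n{\nabla^2f(x)}\le L_0$ whenever $\n{x-x^*}\le4R$. Then the conclusion of Theorem~\ref{th:main} holds for every input $L\ge CL_0$.
\end{corollary}
\begin{proof}
Assume $R>0$ and write $t=\n{x-x^*}/R$. Fix a smooth function $\chi$ that equals $1$ on $[0,3]$ and $0$ on $[4,\infty)$. Fix a $C^2$ function $\varphi$ that vanishes on $[0,2]$, satisfies $0\le\varphi''\le1$, and has $\varphi''=1$ on $[\frac52,\infty)$.

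For $t\le4$ we have $\n{\nabla f}\le4L_0R$ and $f-f_*\le8L_0R^2$. So the Hessian of $\chi(t)(f-f_*)$ has norm at most $C_0L_0$ for an absolute constant $C_0$, and it is positive semidefinite for $t\le3$. The Hessian of $R^2\varphi(t)$ has eigenvalues $\varphi''(t)$ and $\varphi'(t)/t$. They lie in $[0,1]$ and are at least $\frac16$ for $t\ge3$. Therefore
\[
  \tilde f=f_*+\chi(t)(f-f_*)+6C_0L_0R^2\varphi(t)
\]
is convex, twice continuously differentiable and $7C_0L_0$-smooth, and it coincides with $f$ for $t\le2$.

Apply Theorem~\ref{th:main} to $\tilde f$, which has the minimizer $x^*$ and the same values $\ell_j$. By \eqref{eq:bounded}, its iterates stay in the region $t<2$. So they are also the iterates for $f$.
\end{proof}

\end{document}
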